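\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{corollary}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[prop]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Plow}{P_{\mathrm{low}}}
\newcommand{\Phigh}{P_{\mathrm{high}}}
\DeclareMathOperator{\V}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Robust Human-AI Complementarity from a Single Sign Change}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision maker who consults an AI system rarely knows how accurate it is.
\citet{byun2026} proved that she can still guarantee an improvement on her own
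judgment when the errors of an informative AI are negatively correlated with
hers, and they determined how much positive correlation can be tolerated. We
give a simpler proof of this result in all three of its settings: Gaussian
prediction, binary decisions, and non-Gaussian prediction. The first comes down
to expanding a square. The other two rest on the same one-line inequality for
functions that change sign once. For binary decisions, the argument reduces the
whole uncertainty set to one distribution. It also shows that the plug-in rule,
which the original analysis sets aside, has the best possible guarantee.
\end{abstract}

\section{Introduction}

Advice from an AI system can help only if it says something that its user does
not already know. When the quality of the advice is uncertain, she needs a
single way of using it that helps under every distribution she considers
plausible. The main result of \citet{byun2026} is that such a rule exists if the
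AI signal rises with the truth and its errors are \emph{negatively correlated}
with her own. They prove this for squared error with Gaussian signals, where
they also find the exact threshold on the error covariance. They then prove it
for a binary investment decision, and for squared error with monotone
non-Gaussian signals.

Their proof passes through eight lemmas. The Gaussian threshold is obtained from
a total covariance computation and an approximation argument. The investment
result requires upper and lower bounds on a posterior probability that hold
across the entire uncertainty set, followed by a separate construction for
strictness. The non-Gaussian result uses Chebyshev's covariance inequality,
proved with an independent copy and applied twice. We ask how much of this is
needed.

Much of it can be avoided by looking at how the \emph{advice depends on the
state} once the human signal is fixed. We use one fact: a mean-zero function
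that passes once from negative to positive has nonnegative covariance with every
nondecreasing function. For prediction, the function that changes sign is the
human's error. For investment, it is the difference between the probabilities of
investing under a better and a worse AI. Hence a rule that responds positively
to the AI can only benefit when the AI gets better, and it suffices to check the
rule under one known distribution. No posteriors have to be compared across the
uncertainty set.

We recover the original statements with the same rules and constants. For binary
decisions we obtain more: the gain is bounded away from zero over the whole
uncertainty set, a linear threshold rule is optimal, and the condition on the
error covariance is necessary for monotone rules. The proofs, in
Appendix~\ref{app:proofs}, rely on none of the works we cite.

\section{Related Work}

\paragraph{Human-AI Decision Making.}
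The closest work is \citet{byun2026}, whose proof is the only earlier one we
know. The model, the residual AI signal, and the investment rule $d_J$ below are
theirs. We also keep two steps of their argument. One is the expansion of the
squared loss, which has been standard in forecast combination since
\citet{bates1969}. The other is the observation that, under negative dependence,
the AI's expected error rises with the state when the human signal is held
fixed. Our two proofs for squared error thus shorten their route, while our
proof for binary decisions takes a different one.

Dependence between human and AI errors also governs complementarity in the
models of \citet{steyvers2022}, \citet{amin2026}, and \citet{guo2026}.
Worst-case guarantees are studied by \citet{deoliveira2021}, for sources of known
quality and unknown correlation, and by \citet{alonso2026}, for finite decision
problems in which the AI is known only to meet a payoff floor. These papers
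concern other models and other uncertainty sets.

\paragraph{Sign Changes and the Value of Information.}
The inequality we use is classical. It is the simplest case of the sign-change
criteria of \citet{karlin1963}. Arguments of this kind are a standard way to rank
signals in monotone decision problems
\citep{lehmann1988,persico2000,athey2018}, and solving a minimax problem at a
least favorable distribution goes back to \citet{wald1950}. Our
Proposition~\ref{prop:monotone} amounts to the two-dimensional case of the
inequality of \citet{slepian1962}, which we prove directly. Our contribution is
to apply these ideas to robust complementarity.

\section{Model for Human-AI Complementarity}

We work in the model of \citet{byun2026} and write, for example, BW~3.4 for
statement 3.4 of their paper. The decision maker sees her own signal $\phi_H$
and an AI signal $\phi_{AI}$ about a state $\theta$. She knows only that their
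joint distribution lies in a nonempty set $\U$. Let $d_H$ be her optimal rule
based on $\phi_H$ alone. The \emph{gain} $\Delta(d)$ of a rule $d$ is the
expected loss of $d_H$ minus that of $d$. The rule \emph{dominates} $d_H$ if its
gain is nonnegative throughout $\U$ and positive somewhere in $\U$. Its
\emph{guaranteed gain} is $\inf_{\U}\Delta(d)$. A positive guaranteed gain gives
a strict improvement under every distribution in $\U$.

In every setting we remove from the state and from the AI signal what the human
can predict:
\begin{gather*}
e=\theta-\E[\theta\mid\phi_H],\qquad r=\phi_{AI}-\E[\phi_{AI}\mid\phi_H],\\
\sigma_H^2=\E[e^2],\qquad v=\E[r^2],\qquad \kappa=\E[er]=\Cov(\theta,r).
\end{gather*}
Of these three numbers, only $\kappa$ will vary over $\U$. Write
$\kappa_*=\inf_{\U}\kappa$.

We begin with the Gaussian model
\[
\phi_H=\lambda_H\theta+\epsilon_H,\qquad
\phi_{AI}=\lambda_{AI}\theta+\epsilon_{AI},
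\]
in which $(\theta,\epsilon_H,\epsilon_{AI})$ is a centered Gaussian vector and
the pair of errors is independent of $\theta$.

\begin{assumption}
In the covariance matrix of $(\theta,\phi_H,\phi_{AI})$, only
$\Cov(\theta,\phi_{AI})$ varies over $\U$.
\end{assumption}

\begin{assumption}
Both errors have positive variance, and $\phi_H$ is scaled so that
$\E[\theta\mid\phi_H]=\phi_H$.
\end{assumption}

This scaling gives $\lambda_H=\V(\phi_H)/\V(\theta)>0$.\footnote{\citet{byun2026}
also use the symbol $\lambda_H$ for the regression coefficient of $\theta$ on
$\phi_H$, which is the quantity normalized to $1$. Here it always denotes the
coefficient of $\theta$ in $\phi_H$.}
Under squared error, $d_H=\E[\theta\mid\phi_H]$, and we correct this forecast by
a multiple of $h=\phi_{AI}$ or $h=r$. Since $e$ is orthogonal to functions of
$\phi_H$, both choices have $\E[eh]=\kappa$. Therefore
\begin{equation}\label{eq:square}
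\Delta(d_H+bh)=\E[e^2-(e-bh)^2]=2b\kappa-b^2\V(h).
\end{equation}
For a known distribution with $\kappa\ne0$, the choice $b=\kappa/\V(h)$ has
positive gain, which is BW~3.7. Under uncertainty, it remains to compute
$\kappa_*$.

\begin{prop}\label{prop:gaussian}
Let
\[
w=\frac{\V(\phi_H\mid\theta)}{\V(\phi_H)},\qquad
\delta=\inf_{\U}\Cov(\theta,\phi_{AI}),\qquad
\gamma=\sup_{\U}\Cov(\phi_H,\phi_{AI}\mid\theta).
\]
Then $\kappa_*=w\delta-\gamma$. For either choice of $h$, some rule $d_H+bh$
with $b>0$ dominates $d_H$ if and only if $\gamma<w\delta$. In that case the
largest guaranteed gain over $b\in\mathbb{R}$ is $\kappa_*^2/\V(h)$, attained at
$b=\kappa_*/\V(h)$.
\end{prop}

With $h=\phi_{AI}$, this is the exact characterization BW~3.6. The reason behind
it is the identity $e=w\theta-\epsilon_H$: the AI predicts the human's mistake
by moving with the state or by moving against her noise. In particular,
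\begin{equation}\label{eq:negative}
\Cov(\theta,\phi_{AI})\ge\delta_0>0
\ \text{ and }\
\Cov(\phi_H,\phi_{AI}\mid\theta)\le0
\ \text{ on }\U
\quad\Longrightarrow\quad
\kappa_*\ge w\delta_0>0.
\end{equation}
This gives the result for negatively correlated errors (BW~3.4). Dividing by $v$
gives their bound on the regression coefficient $\beta=\kappa/v$ (BW~3.5).

When $\kappa_*>0$, nonlinear rules cannot guarantee more than $\kappa_*^2/v$.
Indeed, under each distribution the best rule is the posterior mean
$\phi_H+\kappa r/v$, whose gain is $\kappa^2/v$.

For the remaining two settings we need one inequality.

\begin{lemma}[One sign change]\label{lem:sign}
Let $T$ be a random variable with values in an interval $I$, and let $t_0\in I$.
Suppose that $\E[\psi(T)]=0$, that $\psi(t)\le0$ for $t<t_0$, and that
$\psi(t)\ge0$ for $t>t_0$. If $G:I\to\mathbb{R}$ is nondecreasing and
$\psi(T)G(T)$ is integrable, then $\E[\psi(T)G(T)]\ge0$.
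\end{lemma}

\subsection{Binary Decisions}

Keep the Gaussian model, and let the action $d\in\{0,1\}$ be whether to invest.
The utility, or negative loss, is $d\cdot(\one\{\theta\ge\tau\}-c)$ for a target
$\tau$ and a cost $c\in(0,1)$. We assume $v>0$, which is automatic if
$\kappa_*>0$. Otherwise the AI signal is a function of the human's.

The signal $\phi_H$ is independent of $(e,r)$. Letting $\kappa=\Cov(e,r)$ range
over $[-\sigma_H\sqrt v,\sigma_H\sqrt v]$ therefore gives a one-parameter family
of Gaussian distributions. It contains $\U$, and all its members have the same
law for the pair of signals. Under parameter $\kappa$, the posterior probability
that $\theta\ge\tau$ and the gain of a rule are
\begin{equation}\label{eq:binary}
p_\kappa=\Phi\!\left(\frac{\phi_H+\kappa r/v-\tau}{\sqrt{\sigma_H^2-\kappa^2/v}}\right),
\qquad
\Delta_\kappa(d)=\E\big[(p_\kappa-c)(d-d_H)\big].
\end{equation}
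Here $\Phi$ is the standard normal distribution function, $\Phi(a/0)$ means
$\one\{a\ge0\}$, and $d_H=\one\{p_0\ge c\}$. By bounded convergence,
$\Delta_\kappa(d)$ is continuous in $\kappa$ on the closed interval.

Call a rule \emph{monotone} if, for each value of $\phi_H$, it is nondecreasing
in $\phi_{AI}$, or equivalently in $r$. Although the posterior $p_\kappa$ need
not be monotone in $\kappa$, the gain of such a rule is.

\begin{prop}\label{prop:monotone}
For every monotone rule $d$, the gain $\Delta_\kappa(d)$ is nondecreasing in
$\kappa$.
\end{prop}

The decision maker can therefore act as if a lower bound on $\kappa$ were the
truth. Fix $0<b\le\kappa_*/v$, put $\mu_b=\phi_H+br$, and define the
\emph{plug-in rule}
\[
d_P=\one\{p_{bv}\ge c\}
=\one\Big\{\mu_b\ge\tau+\Phi^{-1}(c)\sqrt{\sigma_H^2-b^2v}\Big\}.
\]
\citet{byun2026} use a more cautious rule $d_J$. It invests if $\Plow\ge c$,
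declines if $\Phigh\le c$, and follows $d_H$ otherwise, where
\[
\Plow=\begin{cases}p_{bv}& r\ge0,\ \mu_b\ge\tau,\\ 0&\text{otherwise,}\end{cases}
\qquad
\Phigh=\begin{cases}\Phi\big((\mu_b-\tau)/\sigma_H\big)& r<0,\ \mu_b<\tau,\\
1&\text{otherwise.}\end{cases}
\]
One argument covers both rules.

\begin{prop}\label{prop:invest}
If $\gamma<w\delta$ and $0<b\le\kappa_*/v$, then $d_P$ and $d_J$ both have
positive guaranteed gain.
\end{prop}

Taking $b=w\delta_0/v$ under the hypotheses of \eqref{eq:negative} gives BW~3.8,
and taking $b=\kappa_*/v$ gives BW~3.9. Those statements assert a strict
improvement when $\beta>b$. Here it holds uniformly over all of $\U$. The same
reduction also yields an optimality statement and a converse, which are not
needed for the original theorem.

\begin{corollary}\label{cor:optimal}
If $\gamma<w\delta$, then $d_P$ with $b=\kappa_*/v$ has the largest guaranteed
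gain of any rule. If $\gamma\ge w\delta$, then no monotone rule dominates $d_H$.
\end{corollary}

\subsection{Beyond the Gaussian Model}

We return to squared error and drop normality. Let
\[
\phi_H=f(\theta)+\epsilon_H,\qquad \phi_{AI}=g(\theta)+\epsilon_{AI},
\]
where $\theta$, $\epsilon_H$, and $\epsilon_{AI}$ are centered with finite
variances and the pair of errors is independent of $\theta$. All members of $\U$
share the law of $(\theta,\phi_H)$ and the law of $(\phi_H,\phi_{AI})$. Hence
they share the numbers $\sigma_H^2=\E[\V(\theta\mid\phi_H)]$ and $v$, as well as
the functions $d_H$ and $r$ of the signals.

As is implicit in \citet{byun2026}, we take $\phi_{AI}$ to be integrable and $v$
to be finite. The first condition is needed to define $r$. Without the second,
every rule $d_H+br$ with $b\neq0$ has infinite loss.

\begin{prop}\label{prop:general}
Let $k>0$. Suppose that, for every member of $\U$, the functions $f(t)$ and
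$g(t)-kt$ are nondecreasing and $\E[\epsilon_{AI}\mid\epsilon_H]=m(\epsilon_H)$
with $m$ nonincreasing. Then
\[
\Cov(\theta,r)\ge k\sigma_H^2\qquad\text{throughout }\U.
\]
If $\sigma_H^2>0$, then $v>0$, and the rule $d_H+br$ with $b=k\sigma_H^2/v$ has
guaranteed gain at least $k^2\sigma_H^4/v$.
\end{prop}

This contains BW~3.10 and BW~3.11, where $f$ and $g$ are strictly increasing and
continuously differentiable with $g'\ge k$. Our proof of the covariance bound
applies whenever $\theta r$ is integrable, even if $v$ is infinite.

\section{Conclusion}

In all three settings, robust complementarity follows from a positive lower
bound on one number, the covariance between the human's error and the residual
AI signal. Negatively dependent errors supply that bound. The gain of each rule
we consider is nondecreasing in this covariance, so the decision maker can plan
for its smallest value. Our treatment of binary decisions still uses normality,
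as the original does, and we have not revisited the empirical findings of
\citet{byun2026}.

\section*{Impact Statement}

This work is theoretical. Its guarantees concern expected utility, and they hold
only if the true distribution belongs to the uncertainty set. They do not imply
that each individual decision improves.

\begin{thebibliography}{99}

\bibitem[Alonso et~al.(2026)]{alonso2026}
R.~Alonso, T.~Gan, and J.~Hu.
Robust advice from artificial intelligence.
arXiv:2612.19770, 2026.

\bibitem[Amin et~al.(2026)]{amin2026}
S.~Amin, A.~Bennouna, D.~Huttenlocher, D.~Kong, L.~Lyu, and A.~Ozdaglar.
A Bayesian framework for human-AI collaboration: Complementarity and correlation
neglect. arXiv:2602.14331, 2026.

\bibitem[Athey and Levin(2018)]{athey2018}
S.~Athey and J.~Levin.
The value of information in monotone decision problems.
\emph{Research in Economics}, 72(1):101--116, 2018.

\bibitem[Bates and Granger(1969)]{bates1969}
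J.~M. Bates and C.~W.~J. Granger.
The combination of forecasts.
\emph{Operational Research Quarterly}, 20(4):451--468, 1969.

\bibitem[Byun and Wilder(2026)]{byun2026}
Y.~Byun and B.~Wilder.
Robust human-AI complementarity under uncertainty.
In \emph{International Conference on Machine Learning}, 2026. arXiv:2607.06656.

\bibitem[de~Oliveira et~al.(2021)]{deoliveira2021}
H.~de~Oliveira, Y.~Ishii, and X.~Lin.
Robust aggregation of correlated information.
arXiv:2106.00088, 2021. Revised 2026.

\bibitem[Guo et~al.(2026)]{guo2026}
D.~Guo, J.~Wu, and S.-M. Yiu.
When can human-AI teams outperform individuals? Tight bounds with impossibility
guarantees. arXiv:2605.08710, 2026.

\bibitem[Karlin and Novikoff(1963)]{karlin1963}
S.~Karlin and A.~Novikoff.
Generalized convex inequalities.
\emph{Pacific Journal of Mathematics}, 13(4):1251--1279, 1963.

\bibitem[Lehmann(1988)]{lehmann1988}
E.~L. Lehmann.
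Comparing location experiments.
\emph{Annals of Statistics}, 16(2):521--533, 1988.

\bibitem[Persico(2000)]{persico2000}
N.~Persico.
Information acquisition in auctions.
\emph{Econometrica}, 68(1):135--148, 2000.

\bibitem[Slepian(1962)]{slepian1962}
D.~Slepian.
The one-sided barrier problem for Gaussian noise.
\emph{Bell System Technical Journal}, 41(2):463--501, 1962.

\bibitem[Steyvers et~al.(2022)]{steyvers2022}
M.~Steyvers, H.~Tejeda, G.~Kerrigan, and P.~Smyth.
Bayesian modeling of human-AI complementarity.
\emph{Proceedings of the National Academy of Sciences}, 119(11), 2022.

\bibitem[Wald(1950)]{wald1950}
A.~Wald.
\emph{Statistical Decision Functions}. Wiley, 1950.

\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:gaussian}}

We have $e=(1-\lambda_H)\theta-\epsilon_H$. Taking the covariance with $\phi_H$
gives $0=(1-\lambda_H)\V(\phi_H)-\V(\epsilon_H)$, so $1-\lambda_H=w$. Taking the
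covariance with $\phi_{AI}$, and writing $s=\Cov(\theta,\phi_{AI})$, gives
\[
\kappa=ws-\Cov(\epsilon_H,\epsilon_{AI}).
\]
The last covariance is $\Cov(\phi_H,\phi_{AI}\mid\theta)$. It equals
$\Cov(\phi_H,\phi_{AI})-\lambda_Hs$, so it rises to $\gamma$ as $s$ falls to
$\delta$. Hence $\kappa_*=w\delta-\gamma$.

By \eqref{eq:square}, the guaranteed gain for $b>0$ is $2b\kappa_*-b^2\V(h)$. If
$\kappa_*\le0$, either this is negative or $h=0$, and in neither case does the
rule dominate $d_H$. If $\kappa_*>0$, its maximum is $\kappa_*^2/\V(h)$, at
$b=\kappa_*/\V(h)$, while \eqref{eq:square} is nonpositive for $b\le0$. \qed

\subsection{Proof of Lemma~\ref{lem:sign}}

We have $\E[\psi(T)G(T)]=\E\big[\psi(T)\,(G(T)-G(t_0))\big]$, and the two
factors on the right never have opposite signs. \qed

\subsection{Proof of Proposition~\ref{prop:monotone}}

Condition on $\phi_H=x$. Then $T=e/\sigma_H$ and $r/\sqrt v$ are jointly normal,
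each standard, with correlation $\rho=\kappa/(\sigma_H\sqrt v)$. By continuity of
the gain, it suffices to treat $|\rho|<1$. If the rule is constant in $r$, its
conditional utility does not depend on $\rho$. Otherwise it invests when
$r/\sqrt v$ exceeds some threshold $a$, and its conditional utility is
$\E[\pi_\rho(T)G(T)]$, where
\[
\pi_\rho(t)=\Phi\!\left(\frac{\rho t-a}{\sqrt{1-\rho^2}}\right),
\qquad
G(t)=\one\{x+\sigma_Ht\ge\tau\}-c.
\]
The overall probability of investing, $\E[\pi_\rho(T)]=\Phi(-a)$, does not
depend on $\rho$. The argument of $\Phi$ is a line in $t$ whose slope is
strictly increasing in $\rho$. So for $\rho'>\rho$, the function
$\psi=\pi_{\rho'}-\pi_\rho$ has mean zero and changes sign once, from negative
to positive. Lemma~\ref{lem:sign} gives
$\E[\pi_{\rho'}(T)G(T)]\ge\E[\pi_\rho(T)G(T)]$. Now average over $x$ and
subtract the utility of $d_H$, which does not depend on $\rho$. \qed

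\subsection{Proof of Proposition~\ref{prop:invest}}

The quantities $p_{bv}$, $\Plow$, and $\Phigh$ are nondecreasing in $r$, so both
rules are monotone. By Proposition~\ref{prop:monotone}, it suffices to show that
they have positive gain at the single value $\kappa=bv\le\kappa_*$.

The definitions give $\Plow\le p_{bv}\le\Phigh$, the second inequality because
$\sigma_H^2-b^2v\le\sigma_H^2$. So either rule $d$ switches from $d_H$ to $1$
only when $p_{bv}\ge c$, and to $0$ only when $p_{bv}\le c$. By
\eqref{eq:binary},
\[
\Delta_{bv}(d)=\E\big[\,|p_{bv}-c|\,\one\{d\ne d_H\}\big].
\]
This is positive: $p_{bv}\ne c$ almost surely, and for each value of $\phi_H$ in
the half-line where $d_H$ declines, $d$ invests for all large $r$. \qed

\subsection{Proof of Corollary~\ref{cor:optimal}}

By continuity, the guaranteed gain of any rule $d$ is at most
$\Delta_{\kappa_*}(d)$. By Proposition~\ref{prop:monotone}, equality holds for
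monotone rules. If $\kappa_*>0$, the monotone rule $\one\{p_{\kappa_*}\ge c\}$
maximizes $\Delta_{\kappa_*}$ by \eqref{eq:binary}, which proves the first
claim. If $\kappa_*\le0$ and $d$ is monotone, then
\[
\Delta_{\kappa_*}(d)\le\Delta_0(d)=-\E\big[\,|p_0-c|\,\one\{d\ne d_H\}\big],
\]
which is negative unless $d=d_H$ almost surely. \qed

\subsection{Proof of Proposition~\ref{prop:general}}

Fix a member of $\U$. Knowing $(\theta,\phi_H)$ is the same as knowing
$(\theta,\epsilon_H)$, and the pair of errors is independent of $\theta$. Thus,
conditionally on $\phi_H=x$, the mean of $r-k\theta$ given $\theta=t$ is
\[
G(t)=\big(g(t)-kt\big)+m\big(x-f(t)\big)-\E[\phi_{AI}\mid\phi_H=x],
\]
which is nondecreasing in $t$.\footnote{If $m$ is given only on a set $S$ that
carries $\epsilon_H$, extend it to the convex hull of $S$ by
$m(u)=\sup\{m(s):s\in S,\ s\ge u\}$. The extension is finite and nonincreasing.
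For almost every $x$, the function $G$ is then defined on an interval that
carries the conditional law of $\theta$, and hence contains its mean $d_H(x)$.}
Apply Lemma~\ref{lem:sign} under this conditional law, with $T=\theta$ and
$\psi(t)=t-d_H(x)$. The integrability condition holds for almost every $x$
because $r$, $\theta r$, and $\theta^2$ are integrable. Since
$\E[r\mid\phi_H]=0$, we obtain
\[
0\le\E[e\,(r-k\theta)\mid\phi_H]=\E[\theta r\mid\phi_H]-k\V(\theta\mid\phi_H).
\]
Taking expectations gives $\kappa\ge k\sigma_H^2$. If $\sigma_H^2>0$, this
forces $v>0$, and \eqref{eq:square} with $h=r$ and $b=k\sigma_H^2/v$ gives a
gain of at least $k^2\sigma_H^4/v$. \qed

\end{document}
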